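\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Sharp Convergence Analysis of Gradient Reuse in Asynchronous Federated Learning with Unequal Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning server can compensate for absent clients by reusing their last gradients. Hao et al.\ call this rule PSURDG and bound its error by a quantity that stays positive whenever delays occur. Linear convergence is known for the same recursion, but the available iteration bounds multiply the condition number by the largest delay, except for the uniformly sampled, unregularized stochastic average gradient (SAG) method. This paper treats unequal, correlated and bursty participation, with arbitrary data heterogeneity and an optional convex regularizer. Through an energy inequality for the stored gradients, we prove that $O((\cL/\mu+1/p)\log(1/\varepsilon))$ iterations suffice. Here $p$ is the smallest participation probability, $\mu$ is the growth constant of the loss, and $\cL$ is an explicit effective smoothness. For $N$ equally weighted independent clients with condition number $\kappa$ and average delays at most $\bar\tau$, the factor $\kappa\bar\tau$ is thereby reduced to $\kappa+\bar\tau+\kappa\bar\tau/N$. Lower bounds show that both delay terms are necessary. As special cases, we prove the benefit of non-uniform sampling for SAG, left unproved by Schmidt, Le Roux and Bach, and locate the critical learning rate of uniform SAG at $(1+\Theta(1/N))/L$. A further theorem removes the error floor for general random delays.
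\end{abstract}

\begin{IEEEkeywords}
Asynchronous federated learning, data heterogeneity, gradient reuse, stochastic average gradient
\end{IEEEkeywords}

\section{Introduction}
Federated learning trains one model on data that remain on edge devices. The devices hold different data and have links of different quality. A center that waits for all of them moves at the pace of the slowest. A center that uses only the gradients it has just received favors the well-connected clients, and so optimizes the wrong objective.

Hao et al.\ \cite{hao} study two aggregation rules for this situation. Asynchronous Updates with Delayed Gradients (AUDG) applies each received gradient once. Pseudo-synchronous Updates by Reusing Delayed Gradients (PSURDG) stores the last gradient of every client and applies all of them in every iteration. Their main result, \cite[Theorem 3]{hao}, assumes $L$-smooth, $\mu$-strongly convex losses, bounded heterogeneity, gradients bounded by $G$, and iterates within distance $R$ of the optimum. For learning rate $\eta$, weights $\lambda_i$ and delays $\tau_i$, it bounds the expected error of the averaged iterate by
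\begin{align}
&\frac{R^2}{2\eta T}+O(T^{-2})+\frac{LR^2}{2}\sum_i\lambda_iE[\tau_i]\notag\\
&+\frac{N\eta^2G^2}{2}\sum_i\lambda_iE\Big[(L-\mu)\tau_i
+L\Big(\frac{\tau_i^3}{3}+\frac{3\tau_i^2}{2}+\frac{13\tau_i}{6}\Big)\Big].\label{old}
\end{align}
Neither more iterations nor a smaller learning rate reduces the third term.

Work on incremental gradient methods already shows that this floor is absent for bounded delays. The harder question is how much the delays slow down training. Analyses that treat staleness as a perturbation shrink the learning rate in proportion to the largest delay. The analysis of SAG avoids this loss, but only when all clients are sampled equally often \cite{sag}. To our knowledge, no comparable bound has been proved for unequal participation, which is the normal case in edge networks. Our contributions are the following.

\begin{itemize}
\item For general, possibly unbounded delays with a conditional tail bound, we prove that PSURDG converges exactly. The learning rate is governed by a weighted mean of the clients' delay scales instead of the largest one (Theorem~\ref{thm:general}).
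\item Our main result (Theorem~\ref{thm:main}) gives the iteration bound $O((\cL/\mu+1/p)\log(1/\varepsilon))$ for a class of participation processes that contains the Bernoulli channels of \cite{hao}. It needs no bound on gradients, iterates or heterogeneity. It covers non-uniform and proximal SAG, and improves the known contraction factor and learning-rate range even for uniform SAG.
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). We also show that the large learning rates of Theorem~\ref{thm:main} can fail if clients deliver gradients that are one contact old (Theorem~\ref{thm:lag}).
\end{itemize}

\section{Related Work}
With bounded delays, PSURDG is the incremental aggregated gradient method \cite{blatt,gop,aytekin}. For condition number $\kappa$, Vanli et al.\ \cite{vanli} proved that $O(\kappa\tau_{\max}\log(1/\varepsilon))$ iterations suffice. In federated learning, the same memory is used by MIFA \cite{mifa}, which allows stochastic gradients and very general availability, and has sublinear guarantees. Unbounded random delays have been studied for asynchronous coordinate methods \cite{hannah,peng}. Theorem~\ref{thm:general} follows \cite{hannah} in measuring delay through square roots of tail probabilities.

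When one uniformly random client reports in each iteration, PSURDG is SAG. The closest result to ours is that of Schmidt, Le Roux and Bach \cite{sag}, whose computer-aided proof gives the contraction factor $1-\min\{1/(16\kappa),1/(8N)\}$ at $\eta=1/(16L)$. In their Section 4.8 they recommend non-uniform sampling and note that they have no proof of its benefit. Morin and Giselsson \cite{morin} proved convergence of uniform SAG for $\eta<1/(2L)$. Driggs et al.\ \cite{driggs} added a regularizer, with $O(N\kappa\log(1/\varepsilon))$ iterations. Recently, Zhu et al.\ \cite{zhu} gave a short high-probability analysis that allows Markov sampling and nonconvex local losses. Their iteration bound is proportional to $\kappa$ times a bound on the largest delay.

Other work changes the update so that it becomes unbiased. SAGA \cite{saga} has been analyzed under non-uniform sampling \cite{crf} and arbitrary sampling \cite{qian}. Its correction weights depend on the sampling probabilities, which an edge server may not know. With one client per iteration, we obtain the same order as \cite{qian} without these weights. The center needs only an upper bound on the single number $\cL$.

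Several of our tools are borrowed. Lemma~\ref{lem:sep} is the usual proximal inequality, of the kind used in \cite{aytekin}. Definition~\ref{def:L} is a form of the expected separable overapproximation used in \cite{qian}. The view of asynchrony as momentum \cite{mitliagkas} suggests a kinetic energy, and the Lyapunov function of SAGA contains Bregman divergences between the stored points and the optimum. The step we believe to be new is Lemma~\ref{lem:energy}. It measures the divergences from the current iterate and weights them by the participation probabilities, so that they cancel the first-order change of the kinetic energy.

\section{The System Model of Federated Learning with Gradient Reuse}
\subsection{The System Model}
A center and $N$ clients minimize
\[
F(w)=\sum_{i=1}^N\lambda_if_i(w)+r(w),\qquad w\in\mathbb{R}^n,
\]
where $\lambda_i>0$, $\sum_i\lambda_i=1$, and $r$ is proper, closed and convex. The setting of \cite{hao} is $r=0$. The set $W^*$ of minimizers is assumed nonempty, and $F^*$ is the minimum.

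\begin{Assumption}[Smoothness and Convexity]\label{as:smooth}
Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$.
\end{Assumption}

This assumption is in force throughout. Put $\bar L=\sum_i\lambda_iL_i$ and $D_{f_i}(u,v)=f_i(u)-f_i(v)-\langle\nabla f_i(v),u-v\rangle$. By \cite[Theorem 2.1.5]{nesterov},
\begin{equation}
\frac{\|\nabla f_i(u)-\nabla f_i(v)\|^2}{2L_i}\le D_{f_i}(u,v)\le\frac{L_i}{2}\|u-v\|^2.\label{breg}
\end{equation}
The next assumption is needed only for linear rates. It holds when $F$ is $\mu$-strongly convex.

\begin{Assumption}[Quadratic Growth]\label{as:growth}
For some $\mu>0$ and all $w$, $F(w)-F^*\ge\frac{\mu}{2}\dist(w,W^*)^2$.
\end{Assumption}

\begin{definition}[PSURDG]
Fix $w^1$ with $r(w^1)<\infty$. Given delays $\tau_i(t)\in\{0,\dots,t-1\}$, put $y_i^t=w^{t-\tau_i(t)}$ and
\begin{equation}
g^t=\sum_i\lambda_i\nabla f_i(y_i^t),\quad w^{t+1}=\prox_{\eta r}(w^t-\eta g^t),\label{update}
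\end{equation}
where $\prox_{\eta r}(v)$ minimizes $r(w)+\|w-v\|^2/(2\eta)$. The averaged iterate is $\hat w(T)=\frac1T\sum_{t=1}^Tw^{t+1}$.
\end{definition}

For $r=0$ this is \cite[Definition 2]{hao}. The delays $\tau_i(t)$ are adapted to a filtration $(\F_t)$, so $w^{t+1}$ is $\F_t$-measurable. We write $E_t=E[\,\cdot\mid\F_t]$. Each iterate takes finitely many values, so integrability is automatic.

\subsection{The Participation Models and Notations}
Section~\ref{sec:general} allows general delays. The main theorem concerns the delay recursion of \cite[Eq.~(1)]{hao} without its adjustment for failed downloads:
\begin{equation}
\tau_i(t+1)=\begin{cases}0,&i\in\I_t,\\ \tau_i(t)+1,&i\notin\I_t.\end{cases}\label{delay}
\end{equation}
The $\F_{t+1}$-measurable set $\I_t$ consists of the clients whose gradient at $w^{t+1}$ arrives before the next aggregation. Let $p_i^t=\Pr(i\in\I_t\mid\F_t)$.

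\begin{Assumption}[Participation]\label{as:part}
The delays follow \eqref{delay}. There are constants $\varphi_i>0$ and $\alpha\in(0,1]$ such that, for all $i$ and $t$, we have $p_i^t\ge\varphi_i$ and
\begin{equation}
\Pr(i\notin\I_t,\ i\in\I_{t+1}\mid\F_t)\le p_i^t(1-\alpha p_i^t).\label{hazard}
\end{equation}
We write $p=\min_i\varphi_i$.
\end{Assumption}

For $\alpha=1$, condition \eqref{hazard} says that a failure does not make the next success more likely. The assumption covers the following cases.
\begin{itemize}
\item The sets $\I_t$ are i.i.d.\ with marginals $\varphi_i$ and any dependence among clients. Here $\alpha=1$. This includes the Bernoulli channels of \cite{hao}, whose average delays are $\bar\tau_i=1/\varphi_i-1$.
\item The channels are bursty: $p_i^t\ge\varphi_i$ always, with equality after a failure. Again $\alpha=1$.
\item The probabilities drift, possibly depending on the history, subject to $\varphi_i\le p_i^t$ and $p_i^{t+1}\le p_i^t+(1-\alpha)(p_i^t)^2$.
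\end{itemize}

The retransmissions described in \cite[Algorithm 1]{hao} suggest a different model, which we call the \emph{lagged protocol}. Client $i$ holds the last model $z_i^t$ that it received, with $z_i^1=w^1$. If $i\in\I_t$, then $y_i^{t+1}=z_i^t$ and $z_i^{t+1}=w^{t+1}$. Otherwise both are unchanged. This protocol does not satisfy \eqref{delay}, and we treat it in Theorems~\ref{thm:general} and~\ref{thm:lag}. Table~\ref{tab:not} defines the remaining notation.

\begin{table}[t]
\centering
\caption{Notations}\label{tab:not}
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|l}
\hline
\textbf{Notation}&\textbf{Definition}\\\hline
$d_t$&The step $w^{t+1}-w^t$\\
$K_t$&The kinetic energy $\|d_t\|^2/(2\eta)$\\
$\Delta_t$&The loss gap $F(w^t)-F^*$\\
$Q_t$&The scaled distance $\dist(w^t,W^*)^2/(2\eta)$\\
$\kappa$&The ratio $L/\mu$, when all $L_i=L$\\\hline
\end{tabular}
\end{table}

\section{Gradient Reuse under General Delays}\label{sec:general}
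\subsection{The Definition of the Staleness Gaps}
Each stored gradient defines an affine lower bound on a local loss. We measure staleness by the error of this lower bound before and after a step.

\begin{definition}[Staleness Gaps]
Let
\[
a_i^t=\lambda_iD_{f_i}(w^t,y_i^t),\qquad b_i^t=\lambda_iD_{f_i}(w^{t+1},y_i^t),
\]
and let $a_t=\sum_ia_i^t$ and $b_t=\sum_ib_i^t$.
\end{definition}

\begin{lemma}[Separation of the Staleness Gaps]\label{lem:sep}
For any delays,
\begin{align}
\Delta_{t+1}+Q_{t+1}+K_t&\le Q_t+b_t,\label{sep1}\\
\Delta_{t+1}-b_t+2K_t&\le\Delta_t-a_t.\label{sep2}
\end{align}
\end{lemma}
\begin{IEEEproof}
The function $M_t(w)=F(w)-\sum_i\lambda_iD_{f_i}(w,y_i^t)$ is at most $F$, and equals $r$ plus an affine function with slope $g^t$. Thus $w^{t+1}$ minimizes the $(1/\eta)$-strongly convex function $M_t(w)+\|w-w^t\|^2/(2\eta)$. For every $u$, therefore,
\[
M_t(w^{t+1})+K_t+\frac{\|u-w^{t+1}\|^2}{2\eta}\le M_t(u)+\frac{\|u-w^t\|^2}{2\eta}.
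\]
Taking $u$ to be the point of $W^*$ nearest to $w^t$ gives \eqref{sep1}. Taking $u=w^t$ gives \eqref{sep2}.
\end{IEEEproof}

This lemma already sharpens \eqref{old} under the hypotheses of \cite{hao}, for $\eta\le1/L$. In that setting $\|d_t\|\le\eta G$, so $b_t\le\frac L2\sum_i\lambda_i(\|d_t\|+\eta G\tau_i(t))^2$. Expanding the square and summing \eqref{sep1} gives, for every delay sequence,
\begin{align*}
F(\hat w(T))-F^*\le{}&\frac{R^2}{2\eta T}\\
&+\frac{\eta^2G^2L}{2T}\sum_{t=1}^T\sum_i\lambda_i\big(\tau_i(t)^2+2\tau_i(t)\big).
\end{align*}
The term $LR^2E[\tau_i]$, the factor $N$ and the third moment are gone. A conditional tail bound on the delays lets us remove the remaining floor, along with the assumptions on $G$ and $R$.

\subsection{Convergence Analysis under General Delays}
\begin{theorem}[The Upper Bound under General Delays]\label{thm:general}
Suppose that there are constants $q_i(k)$ with
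\[
\Pr(\tau_i(s+k)\ge k\mid\F_s)\le q_i(k)\quad\text{for all }s,k\ge1.
\]
Let $\rho\ge0$, let $\theta_i$ be finite numbers with $\theta_i\ge\sum_{k\ge1}\sqrt{(1+\rho)^kq_i(k)}$, and put $\theta=1+\max_i\theta_i$. If $\eta\sum_i\lambda_iL_i(1+2\theta_i)\le1$, then
\[
E[F(\hat w(T))]-F^*\le\frac{Q_1+\theta\Delta_1}{T}.
\]
If also Assumption~\ref{as:growth} holds and $\rho(\frac1{\eta\mu}+\theta)\le\frac12$, then
\[
E[\Delta_{T+1}]\le2(1+\rho)^{1-T}(Q_1+\theta\Delta_1).
\]
\end{theorem}
\begin{IEEEproof}
Let $\omega_t=(1+\rho)^{t-1}$, and give random sequences the norm $\|x\|_\omega=(\sum_{t=1}^T\omega_tE\|x_t\|^2)^{1/2}$. Put $S=\|d\|_\omega^2$ and $U=\sum_{t=1}^T\omega_tE[\Delta_{t+1}]$. With $d_s=0$ for $s\le0$,
\[
w^t-y_i^t=\sum_{k\ge1}d_{t-k}\one\{\tau_i(t)\ge k\}.
\]
Since $d_{t-k}$ is $\F_{t-k}$-measurable, the $k$th summand, as a sequence in $t$, has squared norm at most $(1+\rho)^kq_i(k)S$. By the triangle inequality, the sequences $w^t-y_i^t$ and $w^{t+1}-y_i^t$ have norms at most $\theta_i\sqrt S$ and $(1+\theta_i)\sqrt S$.

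The definition of $D_{f_i}$ gives
\[
\frac{b_i^t-a_i^t}{\lambda_i}=D_{f_i}(w^{t+1},w^t)+\langle\nabla f_i(w^t)-\nabla f_i(y_i^t),d_t\rangle.
\]
By \eqref{breg}, Cauchy--Schwarz and the condition on $\eta$,
\begin{align}
\sum_t\omega_tE[b_t-a_t]&\le\sum_i\lambda_iL_i(\tfrac12+\theta_i)S\le\frac{S}{2\eta},\label{g1}\\
\sum_t\omega_tE[b_t]&\le\frac12\sum_i\lambda_iL_i(1+\theta_i)^2S\le\frac{\theta S}{2\eta}.\label{g2}
\end{align}
Every nonnegative sequence satisfies
\[
\sum_{t=1}^T\omega_t(x_t-x_{t+1})\le x_1+\rho\sum_{t=1}^T\omega_tx_{t+1}.
\]
Summing \eqref{sep2} with weights $\omega_t$ and using \eqref{g1} therefore gives $S/(2\eta)\le\Delta_1+\rho U$. Summing \eqref{sep1} in the same way and using \eqref{g2} gives
\[
U\le Q_1+\rho\sum_t\omega_tE[Q_{t+1}]+\theta(\Delta_1+\rho U).
\]
The hypotheses remain true if $\rho$ is replaced by $0$, and then Jensen's inequality proves the first claim. For the second claim, $Q_{t+1}\le\Delta_{t+1}/(\eta\mu)$ yields $U\le Q_1+\theta\Delta_1+U/2$. Finally, $\omega_TE[\Delta_{T+1}]\le U$.
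\end{IEEEproof}

If $\tau_i(t)\le\nu_i$ for all $t$, we can take $\theta_i=2\nu_i$ whenever $\rho\theta\le1/2$. The number of iterations is then of order
\[
\Big(\frac1\mu\sum_i\lambda_iL_i(1+\nu_i)+1+\max_i\nu_i\Big)\log\frac1\varepsilon .
\]
Thus the condition number multiplies only a weighted mean of the delay bounds. Here and below, initial-error factors inside the logarithm are suppressed.

For the lagged protocol with i.i.d.\ sets $\I_t$, the event $\tau_i(s+k)\ge k$ requires that the number $X$ of contacts in iterations $s,\dots,s+k-1$ be at most one. Its conditional probability is at most $2E[2^{-X}]\le2e^{-\varphi_ik/2}$. Hence $\theta_i=12/\varphi_i$ is valid for $\rho\le p/4$.

\section{Gradient Reuse under Random Participation}
Theorem~\ref{thm:general} bounds the effect of staleness by its absolute value. Under Assumption~\ref{as:part} most of this effect cancels, and the learning rate can be larger by a factor of up to order $N$.

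\subsection{Convergence Analysis by an Energy Inequality}
\begin{definition}[Effective Smoothness]\label{def:L}
A constant $\cL$ is an effective smoothness if, for all $t$ and all $\F_t$-measurable vectors $v_i$,
\begin{equation}
E_t\Big\|\sum_{i\in\I_t}\lambda_iv_i\Big\|^2\le\cL\sum_i(p_i^t)^2\frac{\lambda_i\|v_i\|^2}{L_i}.\label{eso}
\end{equation}
\end{definition}

\begin{lemma}[Values of the Effective Smoothness]\label{lem:L}
Under Assumption~\ref{as:part}, one can take
\begin{enumerate}
\item $\cL=\sum_i\lambda_iL_i/\varphi_i$ in all cases;
\item $\cL=\bar L+\max_i\lambda_iL_i(1/\varphi_i-1)$ if the clients participate independently given $\F_t$;
\item $\cL=\max_i\lambda_iL_i/\varphi_i$ if $|\I_t|\le1$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $p_i=p_i^t$. By Cauchy--Schwarz,
\[
\Big\|\sum_{i\in\I_t}\lambda_iv_i\Big\|^2\le\Big(\sum_i\frac{\lambda_iL_i}{p_i}\Big)\sum_{i\in\I_t}\frac{p_i\lambda_i\|v_i\|^2}{L_i},
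\]
and applying $E_t$ proves 1). In case 2), the left side of \eqref{eso} equals
\[
\Big\|\sum_ip_i\lambda_iv_i\Big\|^2+\sum_ip_i(1-p_i)\lambda_i^2\|v_i\|^2.
\]
The first term is at most $\bar L\sum_ip_i^2\lambda_i\|v_i\|^2/L_i$ by Cauchy--Schwarz. The second is compared with the right side of \eqref{eso} term by term. In case 3), the left side equals $\sum_ip_i\lambda_i^2\|v_i\|^2$, and the same comparison applies.
\end{IEEEproof}

\begin{definition}[Admissible Learning Rate]\label{def:adm}
A learning rate $\eta>0$ is admissible, with margin $\gamma\in(0,1)$, in either of two cases.
\begin{itemize}
\item[(A)] $\eta\cL<\alpha$. The margin is $\gamma=\alpha-\eta\cL$.
\item[(B)] $p_i^t=\varphi_i$ for all $i$ and $t$, $p<1$, and $1\le\eta\cL<2/(1+\sigma)$, where $\sigma=\sqrt{1-p}$. The margin is $\gamma=2/(1+\sigma)-\eta\cL$.
\end{itemize}
\end{definition}
Case (A) is the principal one. Case (B) includes the endpoint $\eta=1/\cL$ and slightly more.

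\begin{lemma}[Energy Inequality]\label{lem:energy}
Let Assumption~\ref{as:part} hold, let $\eta$ be admissible, and put $B_t=\sum_ip_i^tb_i^t$. There is an adapted sequence $P_t$ with $P_1=0$, $P_t\ge p\,a_t$, $E_t[P_{t+1}]\le B_t$, and
\begin{equation}
E_t[K_{t+1}+P_{t+1}]\le K_t+P_t-\gamma pB_t.\label{energy}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $t$ and omit it from $p_i^t$, $a_i^t$ and $b_i^t$. Define the $\F_t$-measurable quantities
\begin{gather*}
\delta_i=\nabla f_i(w^{t+1})-\nabla f_i(y_i^t),\\
s_i=\frac{\lambda_i\|\delta_i\|^2}{2L_i},\qquad c_i=\lambda_iD_{f_i}(w^t,w^{t+1}).
\end{gather*}
By \eqref{breg}, $s_i\le b_i$ and $c_i\ge0$. Expanding the three divergences gives
\begin{equation}
\lambda_i\langle\delta_i,d_t\rangle=b_i-a_i+c_i.\label{three}
\end{equation}
By \eqref{delay}, $g^{t+1}-g^t=\sum_{i\in\I_t}\lambda_i\delta_i$. Since the proximal map is nonexpansive, \eqref{update} implies
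\[
\|d_{t+1}\|\le\Big\|d_t-\eta\sum_{i\in\I_t}\lambda_i\delta_i\Big\|.
\]
Square this, divide by $2\eta$ and apply $E_t$. Using \eqref{three} for the cross term and \eqref{eso} for the quadratic term,
\begin{equation}
E_t[K_{t+1}]\le K_t+\sum_ip_i(a_i-b_i-c_i)+\eta\cL\sum_ip_i^2s_i.\label{kin}
\end{equation}
A successful transmission resets the gap, so
\begin{equation}
a_i^{t+1}=\one\{i\notin\I_t\}\,b_i.\label{reset}
\end{equation}

\emph{Case (A).} Take $P_t=\sum_ip_i^ta_i^t$. By \eqref{reset}, the tower property and \eqref{hazard},
\begin{align*}
E_t[P_{t+1}]&=\sum_ib_i\Pr(i\notin\I_t,\ i\in\I_{t+1}\mid\F_t)\\
&\le B_t-\alpha\sum_ip_i^2b_i.
\end{align*}
Adding this to \eqref{kin} and using $c_i\ge0$ and $s_i\le b_i$ gives
\begin{equation}
E_t[K_{t+1}+P_{t+1}]\le K_t+P_t-\gamma\sum_ip_i^2b_i.\label{energy2}
\end{equation}

\emph{Case (B).} Let $e_i^t=\lambda_i\|\nabla f_i(w^t)-\nabla f_i(y_i^t)\|^2/(2L_i)$, and take
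\[
P_t=\sum_ip_i\Big(a_i^t+\frac{1-\sigma}{\sigma}e_i^t\Big).
\]
We have $e_i^{t+1}=\one\{i\notin\I_t\}s_i$. Since $s_i\le b_i$ and $1-p_i\le\sigma^2$,
\[
E_t[P_{t+1}]=\sum_ip_i(1-p_i)\Big(b_i+\frac{1-\sigma}{\sigma}s_i\Big)\le\sigma B_t.
\]
Split $\delta_i$ at $\nabla f_i(w^t)$. Convexity of the squared norm and \eqref{breg} give $s_i\le e_i^t/\sigma+c_i/(1-\sigma)$. Using this to eliminate $c_i$ from \eqref{kin}, we obtain
\begin{align*}
&E_t[K_{t+1}+P_{t+1}]\le K_t+P_t-\sum_ip_i^2b_i\\
&\qquad+\sum_i\Big[\eta\cL p_i^2-p_i(1-\sigma)\Big(1-\frac{1-p_i}{\sigma}\Big)\Big]s_i.
\end{align*}
The inequality $1-(1-p_i)/\sigma\ge p_i/(1+\sigma)$ is equivalent to $p_i\ge1-\sigma^2=p$. Hence the bracket is at most
\[
p_i^2\Big(\eta\cL-\frac{1-\sigma}{1+\sigma}\Big)=(1-\gamma)p_i^2.
\]
Since $0\le s_i\le b_i$ and $\gamma<1$, \eqref{energy2} holds again.

In both cases \eqref{energy2} implies \eqref{energy}, because $p_i\ge p$. The same fact gives $P_t\ge p\,a_t$, and $P_1=0$ because $y_i^1=w^1$.
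\end{IEEEproof}

\begin{theorem}[The Upper Bound under Random Participation]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:part} hold, and let $\eta$ be admissible with margin $\gamma$. Then
\begin{equation}
E[F(\hat w(T))]-F^*\le\frac1T\Big(Q_1+\frac{K_1}{\gamma p^2}\Big).\label{main1}
\end{equation}
If Assumption~\ref{as:growth} also holds, put
\[
A=\frac{2}{\gamma p},\quad\frac1\rho=\frac1{\eta\mu}+A,\quad C=\frac{Q_1}{A}+\Delta_1+2AK_1.
\]
Then
\begin{equation}
E[F(w^{T+1})]-F^*\le C(1+\rho)^{-T}.\label{main2}
\end{equation}
Moreover, for each $\beta\in(0,1)$, with probability at least $1-\beta$ we have $\Delta_{T+1}\le C(1+\rho)^{-T}/\beta$ for all $T$ simultaneously.
\end{theorem}
\begin{IEEEproof}
Summing \eqref{energy} gives $\sum_tE[B_t]\le K_1/(\gamma p)$. Since $b_t\le B_t/p$, summing \eqref{sep1} and applying Jensen's inequality proves \eqref{main1}.

For the linear rate, define
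\[
V_t=Q_t+A(\Delta_t-a_t)+2A^2\Big(P_t+\frac{K_t}{1+\rho}\Big).
\]
From $P_t\ge p\,a_t$ and $Ap\ge2$ we get $V_t\ge A\Delta_t\ge0$. Also $V_1\le AC$.

Assumption~\ref{as:growth} and the choice of $\rho$ give $\rho(Q_{t+1}+A\Delta_{t+1})\le\Delta_{t+1}$ and $\rho A\le1$. Since $a_{t+1}\ge0$, it follows that
\begin{align*}
(1+\rho)V_{t+1}\le{}&(Q_{t+1}+\Delta_{t+1})+A(\Delta_{t+1}-a_{t+1})\\
&+2A^2(K_{t+1}+P_{t+1})+2AP_{t+1}.
\end{align*}
We bound the conditional expectations of the four terms. By \eqref{sep1},
\[
Q_{t+1}+\Delta_{t+1}\le Q_t-K_t+B_t/p.
\]
By \eqref{reset}, $E_t[a_{t+1}]=b_t-B_t$, so \eqref{sep2} gives
\[
AE_t[\Delta_{t+1}-a_{t+1}]\le A(\Delta_t-a_t)-2AK_t+AB_t.
\]
By Lemma~\ref{lem:energy} and $A\gamma p=2$,
\begin{align*}
2A^2E_t[K_{t+1}+P_{t+1}]&\le2A^2(K_t+P_t)-4AB_t,\\
2AE_t[P_{t+1}]&\le2AB_t.
\end{align*}
Adding the four bounds yields
\begin{align*}
(1+\rho)E_t[V_{t+1}]\le V_t&+\Big(\frac{2A^2\rho}{1+\rho}-1-2A\Big)K_t\\
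&+\Big(\frac1p-A\Big)B_t.
\end{align*}
Both coefficients are negative, since $\rho A\le1$ and $A\ge2/p$. Hence $(1+\rho)^TV_{T+1}$, $T\ge0$, is a nonnegative supermartingale. Taking expectations proves \eqref{main2}. By Ville's maximal inequality, this supermartingale exceeds $V_1/\beta$ at some time with probability at most $\beta$, which proves the last claim.
\end{IEEEproof}

For $r=0$ we have $K_1=\frac\eta2\|\nabla F(w^1)\|^2$. Thus the initial errors in \eqref{main1} and \eqref{main2} involve only the global loss, and no measure of data heterogeneity appears. For $\alpha=1$ and $\eta=1/(2\cL)$, the time constant of \eqref{main2} is
\begin{equation}
\frac1\rho=\frac{2\cL}{\mu}+\frac4p.\label{time}
\end{equation}
Substituting Lemma~\ref{lem:L} into \eqref{time} gives the following.

\begin{corollary}[Three Participation Patterns]\label{cor}
Let Assumptions~\ref{as:smooth} and~\ref{as:growth} hold, and let the sets $\I_t$ in \eqref{delay} be i.i.d.
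\begin{enumerate}
\item For independent Bernoulli channels with average delays $\bar\tau_i$, $\bar\tau=\max_i\bar\tau_i$, and $\eta=1/(2\cL)$,
\[
\frac1\rho=\frac{2(\bar L+\max_i\lambda_iL_i\bar\tau_i)}{\mu}+4(1+\bar\tau).
\]
If $\lambda_i=1/N$ and $L_i=L$, this is $2\kappa(1+\bar\tau/N)+4(1+\bar\tau)$.
\item If one client is drawn per iteration with $\varphi_i=\frac1{2N}+\frac{\lambda_iL_i}{2\bar L}$, and $\eta=1/(4\bar L)$, then $1/\rho\le4\bar L/\mu+8N$.
\item If one client is drawn uniformly, $\lambda_i=1/N$, $L_i=L$ and $\eta=1/(2L)$, then $1/\rho=2\kappa+4N$.
\end{enumerate}
\end{corollary}

By part 1), equally weighted clients can have average delays up to $\min\{N,\kappa\}$ while the order $\kappa\log(1/\varepsilon)$ of synchronous gradient descent is retained. Part 2) proves the benefit of non-uniform sampling anticipated in \cite[Section 4.8]{sag}: the mean smoothness replaces the largest smoothness.

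\subsection{The Sharpness of the Bounds}
\begin{theorem}[Lower Bounds for PSURDG]\label{thm:lower}
Let the sets $\I_t$ in \eqref{delay} be i.i.d.\ with marginals $\varphi_i>0$. Fix $\lambda_i$, $L_i$, $\mu$ and $\eta>0$, and consider all problems that satisfy Assumptions~\ref{as:smooth} and~\ref{as:growth} with these constants.
\begin{enumerate}
\item If some $j$ has $\lambda_jL_j\ge\mu$ and $\eta\lambda_jL_j/\varphi_j\ge2/(2-\varphi_j)$, then $\sum_tE[\Delta_t]=\infty$ for one such problem with $r=0$.
\item If $\Lambda>0$ and $E[\Delta_T]=O(e^{-T/\Lambda})$ for every such problem, then
\[
\Lambda+1\ge\max\Big\{\frac1p,\ \frac1{4\mu}\max_j\frac{\lambda_jL_j}{\varphi_j}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
All examples are one-dimensional, with $w^1=1$ and minimizer $0$. Functions that are not specified are zero.

For 1), take $f_j(w)=L_jw^2/2$ and put $h=\eta\lambda_jL_j$. Let $1=t_0<t_1<\cdots$ be the iterations with $\tau_j(t)=0$. The gaps $X_k=t_{k+1}-t_k$ are independent geometric variables with mean $1/\varphi_j$ and second moment $(2-\varphi_j)/\varphi_j^2$. We have $w^{t_{k+1}}=(1-hX_k)w^{t_k}$, and
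\[
E[(1-hX_k)^2]=1-\frac{2h}{\varphi_j}+\frac{h^2(2-\varphi_j)}{\varphi_j^2}\ge1.
\]
Hence $\sum_tE[\Delta_t]\ge\sum_kE[\Delta_{t_k}]=\infty$.

For 2), first take $r(w)=\mu w^2/2$. Then $\Delta_{T+1}=(1+\eta\mu)^{-2T}\Delta_1$, so $\Lambda\ge1/(2\eta\mu)$.

Next keep this $r$ and add $f_j(w)=L_jw^2/2$ for a client with $\varphi_j=p$. With probability $(1-p)^T$, this client is absent from $\I_1,\dots,\I_T$. On that event the iterates follow $w^{t+1}=(w^t-\eta\lambda_jL_j)/(1+\eta\mu)$, a recursion with limit $-\lambda_jL_j/\mu\ne0$. Thus $E[\Delta_{T+1}]\ge c(1-p)^T$ for some $c>0$ and all large $T$. If $p<1$, this gives $\Lambda\ge-1/\log(1-p)\ge(1-p)/p$. So $\Lambda+1\ge1/p$, which is also true if $p=1$.

Finally, consider any client $j$. If $\lambda_jL_j\ge\mu$, part 1) forces $\eta<2\varphi_j/(\lambda_jL_j)$, so $\Lambda\ge\lambda_jL_j/(4\mu\varphi_j)$. Otherwise $\lambda_jL_j/(\mu\varphi_j)<1/p\le\Lambda+1$.
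\end{IEEEproof}

With one client per iteration, \eqref{time} is at most $12(\Lambda+1)$. So no constant learning rate improves on it by more than an absolute factor. With independent clients, \eqref{time} is at most $2\bar L/\mu+12(\Lambda+1)$, so its delay terms are necessary. We do not prove that the synchronous term $\bar L/\mu$ is necessary in that case.

For uniform SAG with $N\ge2$, Theorem~\ref{thm:main} gives linear convergence in expectation whenever
\[
\eta L<\frac{2}{1+\sqrt{1-1/N}},
\]
and the right side is at least $1+\frac1{4N}$. Theorem~\ref{thm:lower} gives a strongly convex counterexample as soon as $\eta L\ge1+\frac1{2N-1}$. The critical learning rate is therefore $(1+\Theta(1/N))/L$.

The next result shows that the timing in \eqref{delay} matters.

\begin{theorem}[Instability of the Lagged Protocol]\label{thm:lag}
In the lagged protocol, let the sets $\I_t$ be i.i.d.\ with all marginals equal to $p\in(0,1)$. Take $f_i(w)=Lw^2/2$, $r=0$ and $w^1=1$. If $\eta L\ge p(2-p)$, then $E[w^t]$ does not tend to $0$, whatever $N$ is.
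\end{theorem}
\begin{IEEEproof}
Put $h=\eta L$ and $q=1-p$. The column vector $x_t=E[(w^t,\sum_i\lambda_iz_i^t,\sum_i\lambda_iy_i^t)]$ satisfies
\[
x_{t+1}=Hx_t,\qquad H=\begin{pmatrix}1&0&-h\\p&q&-ph\\0&p&q\end{pmatrix}.
\]
Suppose that $E[w^t]\to0$. Then $x_t\to0$, because $E[z_i^{t+1}]=qE[z_i^t]+pE[w^{t+1}]$ and $E[y_i^{t+1}]=qE[y_i^t]+pE[z_i^t]$. The vectors $x_1$, $(H-I)x_1$ and $(H-I)^2x_1$ are nonzero multiples of $(1,1,1)$, $(1,p,0)$ and $(0,q,p)$, whose determinant is $q^2\ne0$. Hence $H^t\to0$, and the eigenvalues $\zeta_1,\zeta_2,\zeta_3$ of $H$ lie in the open unit disc. Nonreal eigenvalues occur in conjugate pairs, so $\Pi=\prod_{k<l}(1-\zeta_k\zeta_l)$ is positive.

The elementary symmetric functions of the eigenvalues are $m_1=1+2q$, $m_2=2q+q^2+hp^2$ and $m_3=q^2$. Thus
\[
\Pi=1-m_2+m_1m_3-m_3^2=p^2\big(p(2-p)-h\big)\le0,
\]
a contradiction.
\end{IEEEproof}

For these channels, Theorem~\ref{thm:general} allows $\eta=p/(25L)$, so its learning rate has the correct order. If independent clients instead evaluate their gradients at the current model and $N\ge1/p$, Theorem~\ref{thm:main} allows $\eta=1/(2L)$.

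\subsection{The Comparison with Earlier Bounds and with AUDG}
Table~\ref{tab:cmp} compares results for one client per iteration. For uniform sampling and $r=0$, our contraction factor is $1-1/(2\kappa+4N+1)$. It is smaller than that of \cite{sag} for all $N,\kappa\ge1$, because $2\kappa+4N+1\le\frac{11}{16}\max\{16\kappa,8N\}$. The prefactors are not directly comparable, since the stored gradients are initialized differently.

\begin{table}[t]
\centering
\caption{Guarantees for SAG. The last column multiplies $\log(1/\varepsilon)$}\label{tab:cmp}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Result&Sampling&$r\ne0$&Iterations\\\hline
Schmidt et al.\ \cite{sag}&uniform&no&$\max\{16\kappa,8N\}$\\
Driggs et al.\ \cite{driggs}&uniform&yes&$O(N\kappa)$\\
Zhu et al.\ \cite{zhu}&uniform&no&$\tilde O(N\kappa)$\\\hline
Corollary~\ref{cor}&uniform&yes&$2\kappa+4N+1$\\
Corollary~\ref{cor}&by smoothness&yes&$4\bar L/\mu+8N+1$\\
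Theorem~\ref{thm:main}&any i.i.d.&yes&$2\cL/\mu+4/p+1$\\\hline
\end{tabular}
\end{table}

By comparing upper bounds, \cite{hao} concludes that reuse is preferable when delays are small and heterogeneity is large. For long runs the comparison is simpler, because AUDG has the familiar participation bias (see, e.g., \cite{mifa}). Its update is $w^{t+1}=w^t-\eta\sum_{i\in\I_t}\lambda_i\nabla f_i(y_i^t)$, so under i.i.d.\ participation
\[
E[d_t]=-\eta\sum_i\varphi_i\lambda_iE[\nabla f_i(y_i^t)].
\]
Suppose that $w^t$ tends to a minimizer $w^*$ in mean square. By Cauchy--Schwarz,
\[
E\|y_i^t-w^*\|\le\sum_{k=0}^{t-1}\sqrt{(1-\varphi_i)^kE\|w^{t-k}-w^*\|^2}\to0.
\]
Hence $\sum_i\varphi_i\lambda_i\nabla f_i(w^*)=0$. When this identity fails, AUDG cannot converge to $w^*$ in mean square at any constant learning rate. PSURDG converges at every admissible learning rate, however large the average delays are.

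\section{Numerical Evaluation of the Bounds}
We evaluate the theorems for the channels simulated in \cite{hao}. There are four independent clients. Three have average delay $1$, and the first has average delay $\bar\tau_1$. We take $\lambda_i=1/4$ and $L_i=L$. Table~\ref{tab:num} is computed from our formulas, and no training experiments were run.

Theorem~\ref{thm:main} guarantees linear convergence for $\eta L\le4/(4+\bar\tau_1)$. If $\kappa\ge4$, Theorem~\ref{thm:lower} gives a counterexample for $\eta L\ge8/(2\bar\tau_1+1)$. The ratio of these two thresholds tends to one as $\bar\tau_1$ grows.

\begin{table}[t]
\centering
\caption{The Bounds for Four Bernoulli Channels}\label{tab:num}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$\bar\tau_1$&Converges if $\eta L\le$&Can fail if $\eta L\ge$&$1/\rho$ in \eqref{time}\\\hline
1&0.80&2.67&$2.5\kappa+8$\\
3&0.57&1.15&$3.5\kappa+16$\\
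5&0.44&0.73&$4.5\kappa+24$\\
7&0.36&0.54&$5.5\kappa+32$\\
9&0.30&0.43&$6.5\kappa+40$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
For smooth convex losses, gradient reuse converges exactly under arbitrary data heterogeneity and a broad class of random delays. Under quadratic growth, and when failures do not make later successes more likely, its time constant is at most of order $\cL/\mu+1/p$. No reweighting by participation probabilities is needed. For i.i.d.\ sampling of one client per iteration, this order is optimal among constant learning rates, and for independent Bernoulli channels its delay terms are necessary. Our analysis assumes exact gradients and convex local losses. Extending the energy inequality to stochastic gradients and nonconvex losses, and closing the $O(1/N)$ gap in the critical learning rate, remain open.

\begin{thebibliography}{99}
\bibitem{hao} Z. Hao, Z. Cui, T. Yang, X. Wu, H. Feng, and B. Hu, ``The impact analysis of delays in asynchronous federated learning with data heterogeneity for edge intelligence,'' arXiv:2503.04052, 2025.
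\bibitem{sag} M. Schmidt, N. Le Roux, and F. Bach, ``Minimizing finite sums with the stochastic average gradient,'' \emph{Math. Program.}, vol. 162, pp. 83--112, 2017; arXiv:1309.2388.
\bibitem{blatt} D. Blatt, A. O. Hero, and H. Gauchman, ``A convergent incremental gradient method with a constant step size,'' \emph{SIAM J. Optim.}, vol. 18, 2007.
\bibitem{gop} M. G\"urb\"uzbalaban, A. Ozdaglar, and P. Parrilo, ``On the convergence rate of incremental aggregated gradient algorithms,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{aytekin} A. Aytekin, H. R. Feyzmahdavian, and M. Johansson, ``Analysis and implementation of an asynchronous optimization algorithm for the parameter server,'' arXiv:1610.05507, 2016.
\bibitem{vanli} N. D. Vanli, M. G\"urb\"uzbalaban, and A. Ozdaglar, ``A stronger convergence result on the proximal incremental aggregated gradient method,'' arXiv:1611.08022, 2016.
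\bibitem{mifa} X. Gu, K. Huang, J. Zhang, and L. Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' in \emph{NeurIPS}, 2021.
\bibitem{hannah} R. Hannah and W. Yin, ``On unbounded delays in asynchronous parallel fixed-point algorithms,'' \emph{J. Sci. Comput.}, vol. 76, 2018.
\bibitem{peng} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``On the convergence of asynchronous parallel iteration with unbounded delays,'' arXiv:1612.04425, 2016.
\bibitem{morin} M. Morin and P. Giselsson, ``SVAG: Stochastic variance adjusted gradient descent and biased stochastic gradients,'' arXiv:1903.09009, 2019.
\bibitem{driggs} D. Driggs, J. Liang, and C.-B. Sch\"onlieb, ``On biased stochastic gradient estimation,'' arXiv:1906.01133, 2019.
\bibitem{zhu} F. Zhu, R. W. Heath Jr., and A. Mitra, ``A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms,'' in \emph{ICML}, 2026; arXiv:2602.05304.
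\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{NeurIPS}, 2014.
\bibitem{crf} M. Schmidt, R. Babanezhad, M. O. Ahmed, A. Defazio, A. Clifton, and A. Sarkar, ``Non-uniform stochastic average gradient method for training conditional random fields,'' in \emph{AISTATS}, 2015.
\bibitem{qian} X. Qian, Z. Qu, and P. Richt\'arik, ``SAGA with arbitrary sampling,'' in \emph{ICML}, 2019.
\bibitem{mitliagkas} I. Mitliagkas, C. Zhang, S. Hadjis, and C. R\'e, ``Asynchrony begets momentum, with an application to deep learning,'' in \emph{Allerton Conf.}, 2016.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}
\end{document}
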